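# Learning Dynamics of Wide Nonlinear Denoising Autoencoders on Whitened Independent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear autoencoder, input noise and weight decay both shrink the principal components. We prove that their effects differ in wide nonlinear autoencoders. We consider whitened data of fixed dimension with symmetric independent sources, and gradient flow on the population loss from Gaussian weights at the Glorot scale, as the width $H$ grows. We solve the dynamics of a denoising autoencoder (DAE) without weight decay in two settings: tanh units with sources that are balanced mixtures of two Gaussians, and cubic units with any symmetric sources having finite moments. The network first follows the known linear solution. Each source of nonzero kurtosis is then acquired by exactly one hidden unit, at a time asymptotic to an explicit multiple of $H/\log H$, and the loss approaches its infimum. For tanh units this is the Bayes risk. If noise is replaced by weight decay, no unit ever leaves the linear regime. For ReLU networks with biases and small weight decay, we show that near-minimisers of the denoising loss identify every non-Gaussian source, whatever its distribution.

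## 1. Introduction

A denoising autoencoder learns features by predicting its input from a corrupted copy (Vincent et al., 2008). In an early experiment on image patches, Vincent et al. (2010) found that Gaussian corruption produced edge detectors resembling those of independent component analysis, whereas weight decay did not. A theory of DAEs should explain how such a difference can arise during training.

Our starting point is the work of Pretorius et al. (2018), who solved the learning dynamics of linear DAEs. In their solution, noise acts on each principal direction much as weight decay does, only sooner. They saw similar curves in tanh and ReLU networks, and named nonlinear dynamics, the prediction of training time and the quality of features as directions for further work. A linear theory cannot address the last of these, because it sees only the covariance. On whitened data it has no preferred directions.

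We follow a nonlinear DAE from random weights to a nearly optimal denoiser. Both layers are trained together, with no weight tying, normalisation or skip connection. The data are a rotation of symmetric independent sources with unit variance, and the width tends to infinity in fixed dimension. The complete solution covers tanh units with two-cluster sources, and cubic units with general sources having finite moments. In both settings the linear solution is asymptotically exact, but its fixed point is only a plateau. While the output stands still, the hidden units compete for each source of nonzero kurtosis. One unit wins, grows to order one and removes the error that was driving its rivals.

We define the model in §2 and state its dynamics in §3. In §4 we read off how noise sets the learning times, and locate the first feature of a tanh network for general symmetric sources. In §5 we show that weight decay alone leaves the network linear. In §6 we obtain a corresponding separation for near-minimisers of the ReLU loss. All proofs are in the supplementary material.

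## 2. Nonlinear Denoising Autoencoders

Let $\mathbf x=V\mathbf s\in\mathbb R^D$, where $V$ is an unknown orthogonal matrix with columns $\mathbf v_k$. Unless stated otherwise, the sources $s_k$ are independent and symmetric, with unit variance and finite moments of all orders. Their kurtoses are $\kappa_k=\mathbb E s_k^4-3$. We number them so that $\kappa_k\ne0$ exactly for $k\le K$.

The corrupted input is $\mathbf y=\mathbf x+\epsilon$, with independent $\epsilon\sim\mathcal N(0,\sigma^2I)$. Put $y_k=\mathbf v_k\cdot\mathbf y$ and $\lambda=1+\sigma^2$. The network and its loss are

$$
f(\mathbf y)=W_2\phi(W_1\mathbf y)=\sum_{i=1}^H a_i\,\phi(w_i\cdot\mathbf y),\qquad
\mathcal L=\tfrac12\|\mathbf x-f\|^2+\tfrac\gamma2\sum_i|\theta_i|^2. \tag{1}
$$

Here $\theta_i=(a_i,w_i)\in\mathbb R^{2D}$ is the $i$th unit, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ over data and noise. The initial weights are independent $\mathcal N(0,\alpha/(H+D))$ variables with $\alpha>0$ fixed. The choice $\alpha=2$ gives the variance of Glorot & Bengio (2010).

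We consider two settings.

**(T)** The activation is $\phi=\tanh$, and $s_k$ is the equal mixture of $\mathcal N(\pm d_k,1-d_k^2)$, with $d_k\in[0,1]$. This includes binary and Gaussian sources. Here $\kappa_k=-2d_k^4$, and $\mathbf x$ is a mixture with $2^K$ components. The posterior mean of $s_k$ is $g_k(y_k)$, where

$$
g_k(y)=\Big(1-\frac{\sigma^2}{\lambda-d_k^2}\Big)y+a_k^*\tanh(w_k^*y),\qquad
w_k^*=\frac{d_k}{\lambda-d_k^2},\quad a_k^*=\sigma^2w_k^*. \tag{2}
$$

**(C)** The activation is $\phi(z)=z-z^3/3$, with no further condition on the sources. Here $g_k(y_k)$ denotes the projection of $s_k$ onto the span of $y_k$ and $y_k^3$.

Let $g=\sum_k\mathbf v_kg_k(y_k)$ and $\mathcal L_*=\frac12\|\mathbf x-g\|^2$. No network with the given activation has loss below $\mathcal L_*$. In (T), $\mathcal L_*$ is the Bayes risk.

## 3. Learning Dynamics of Nonlinear DAEs

In this section $\sigma>0$ and $\gamma=0$. The first two subsections introduce the limiting equations informally, and the third states the theorem.

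### 3.1. Gradient descent update

In continuous time, the units evolve by

$$
\dot a_i=\mathbb E[(\mathbf x-f)\phi(w_i\cdot\mathbf y)],\qquad
\dot w_i=\mathbb E[(a_i\cdot(\mathbf x-f))\,\phi'(w_i\cdot\mathbf y)\,\mathbf y]. \tag{3}
$$

Initially every unit is small, so $\phi$ acts as the identity. The output is then close to $m(t)\mathbf y$, where

$$
\dot m=2(1-\lambda m)\sqrt{\alpha^2+m^2},\qquad m(0)=0. \tag{4}
$$

This is the equation solved by Pretorius et al. (2018), with their $c_0=2\alpha$ and $\theta_0=0$. Its solution tends to $1/\lambda$.

### 3.2. Random initialisation and scalar dynamics

Write $\theta_{ik}=(a_{ik},w_{ik})=(a_i\cdot\mathbf v_k,\,w_i\cdot\mathbf v_k)$. Once the linear map is fitted, the leading force on a small unit is cubic. It acts separately on each pair $\theta_{ik}$:

$$
\dot a=c_kw^3,\qquad \dot w=3c_kaw^2,\qquad c_k=-\frac{\kappa_k\sigma^2}{3\lambda}. \tag{5}
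$$

Direct differentiation shows that the quadratic form

$$
h_k(a,w)=\sqrt3\,|c_k|w^2+3c_kaw\quad\text{satisfies}\quad \dot h_k=h_k^2. \tag{6}
$$

A unit with $h_k>0$ therefore blows up under (5) after time $1/h_k$. The largest of the $H$ random values of $h_k$ gives the time

$$
T_k=\frac{H}{\Lambda_k\log H},\qquad
\Lambda_k=p_k+\sqrt{p_k^2+9\alpha^2c_k^2},\qquad
p_k=\frac{3c_k}{\lambda}+\sqrt3\,|c_k|\sqrt{\alpha^2+\lambda^{-2}}. \tag{7}
$$

For $k>K$ we set $T_k=\infty$.

When this unit becomes large, the others still supply a linear term $\mu y_k$. The scalar loss is $\ell_k(a,w,\mu)=\frac12\|g_k(y_k)-\mu y_k-a\phi(wy_k)\|^2$, and the dynamics become

$$
\dot a=-\partial_a\ell_k,\qquad \dot w=-\partial_w\ell_k,\qquad
\dot\mu=-2\sqrt{\alpha^2+\mu^2}\;\partial_\mu\ell_k. \tag{8}
$$

Three things must be proved to make this picture valid. The flow (8) must reach zero loss, although its sublevel sets can be unbounded. The sources must stay decoupled for a time of order $H/\log H$. Finally, the winner must keep its lead, which is of the same relative order, $1/\log H$, as the error in (5).

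### 3.3. Solution of the dynamics

**Theorem 1.** *Assume (T) or (C), with $K\ge1$, $\sigma>0$ and $\gamma=0$. Fix $\varepsilon\in(0,1)$ and let $H\to\infty$ with all other parameters fixed. With probability tending to one, there are distinct units $i_1,\dots,i_K$ for which the following hold. Each $o(1)$ tends to zero in probability, uniformly over the stated times.*

*(a) Linear stage. For $t\le(1-\varepsilon)T_k$, we have $\|\mathbf v_k\cdot f-m(t)y_k\|=o(1)$. If $k\le K$, then also $|\theta_{i_k}|=o(1)$.*

*(b) Optimal denoising. For $k\le K$ and all $t\ge(1+\varepsilon)T_k$, we have $\|\mathbf v_k\cdot f-g_k(y_k)\|=o(1)$. For all $t\ge2\max_{k\le K}T_k$,*

$$\mathcal L-\mathcal L_*=O(H^{-2}\log^2H).$$

*(c) One unit per source. For $k\le K$ and $(1+\varepsilon)T_k\le t\le H^2/\log^3H$,*

$$\theta_{i_k}=(a\,\mathbf v_k,\;w\,\mathbf v_k)+o(1),$$

*where $|a|$ and $|w|$ lie between positive constants. In (T), $(a,w)=\pm(a_k^*,w_k^*)$. The largest norm among the other $H-K$ units is $o(1)$ for $t\le H^2/\log^3H$.*

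The source directions can thus be read from the $K$ largest rows of the trained encoder, although the covariance carries no information about them.

## 4. The Effects of Noise

By Theorem 1, the loss descends a staircase with steps at the times $T_k$. Formula (7) has three consequences.

First, $T_k$ is inversely proportional to $|\kappa_k|$ among sources whose kurtoses have the same sign. Kurtosis orders the nonlinear stage much as variance orders the linear one.

Second, $\Lambda_k$ is of order $\sigma^2$ for small noise. The force that creates features vanishes with the noise.

Third, the formula identifies a fastest noise level for small initial weights. If $\kappa_k<0$, then

$$
\lim_{\alpha\to0}\Lambda_k=2\Big(1+\frac1{\sqrt3}\Big)|\kappa_k|\frac{\sigma^2}{(1+\sigma^2)^2},
$$

which is largest when noise and signal have equal variance. If $\kappa_k>0$, as for sparse sources, then $\Lambda_k$ is of order $\alpha^2$. Small initial weights therefore delay these features.

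The two-cluster assumption is needed only after a unit has become large, so the first escape can be located without it.

**Proposition 2.** *Let $\phi=\tanh$, $\sigma>0$ and $\gamma=0$, and let the sources be any as in the first paragraph of §2, with $K\ge1$. Fix a sufficiently small $\eta>0$. In probability as $H\to\infty$, the first time a unit reaches norm $\eta$ is $(1+o(1))\min_kT_k$. At that time, its encoder and decoder vectors are within $o(1)$ of the line $\mathbb R\mathbf v_k$, for some $k$ attaining the minimum.*

## 5. The Relationship Between Noise and Weight Decay

On whitened data, weight decay $\gamma=\sigma^2/(1+\sigma^2)$ and noise of variance $\sigma^2$ give a linear autoencoder the same fixed point. Theorem 1 shows that a nonlinear DAE eventually leaves this point. The weight-decayed autoencoder does not.

**Theorem 3.** *Let $\sigma=0$ and $\gamma\ge0$, and use either activation of §2. Let $\mathbf x$ have any distribution with finite moments and $\mathbb E\mathbf x\mathbf x^T=I$. Under gradient flow on (1), for every sequence $t_H\to\infty$,*

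$$\sup_{t\ge t_H}\|f-(1-\gamma)_+\mathbf x\|\to0$$

*in probability as $H\to\infty$. If $\gamma>0$, then also $\sup_{t\ge0}\max_i|\theta_i|\to0$ in probability.*

The difference lies in the residual. Weight decay leaves a residual proportional to $\mathbf x$, which small units reduce most cheaply. Noise leaves a residual containing the nonlinear part of the posterior mean. Theorem 3 concerns the learned map and the sizes of the units. It makes no claim about the directions of the vanishing weights.

## 6. ReLU Networks and General Sources

The separation also appears at the optimum of a ReLU network, with no relation assumed between activation and sources. Consider

$$f(\mathbf y)=o_0+\sum_ia_i(w_i\cdot\mathbf y+o_i)_+$$

with the loss (1), so that the biases $o_0\in\mathbb R^D$ and $o_i\in\mathbb R$ are not penalised. A *minimising sequence* is a sequence of networks whose loss tends to the infimum over all widths. The *weight* of a set of units is the sum of their $|\theta_i|^2$. A unit is *$R$-central* if $w_i\ne0$ and $|o_i|\le R|w_i|$. All other units are affine on the ball of radius $R$.

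**Theorem 4.** *Let the sources be independent with mean zero and variance one, and let $\gamma>0$. Every minimising sequence converges in $L^2$ to $\sum_k\mathbf v_kf_k^*(y_k)$, where $f_k^*$ is the corresponding limit for the one-dimensional source $s_k$. Moreover:*

*(a) If $\sigma>0$, then for all $R,\varepsilon>0$, the $R$-central units whose $w_i$ makes an angle of at least $\varepsilon$ with every $\pm\mathbf v_k$ have weight tending to zero.*

*(b) If $\sigma>0$, $s_k$ is not Gaussian and $\gamma$ is sufficiently small, then $f_k^*$ is not affine. For some $R$, the $R$-central units within any fixed angle of $\pm\mathbf v_k$ eventually have weight bounded away from zero.*

*(c) If $\sigma=0$, the limit is $(1-\gamma)_+\mathbf x$, and every orthonormal basis supports a minimising sequence.*

This is a nonlinear counterpart of the decoupling into eigenmodes. It describes near-minimisers and does not assert that gradient flow finds them.

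## 7. Related Work

The linear stage is due to Pretorius et al. (2018), who built on the hyperbolic coordinates of Saxe et al. (2014). Vincent (2011) and Alain & Bengio (2014) related optimal denoisers to the score. Oja (1997) connected nonlinear PCA to independent components, and Hyvärinen (1999) used coordinatewise denoising in an independent basis. Valpola (2015) studied source separation by denoising networks experimentally.

Refinetti & Goldt (2022) described how shallow nonlinear autoencoders learn principal components. Cui & Zdeborová (2023) characterised the error of narrow DAEs in high dimension. Shah et al. (2023) proved that gradient descent on a denoising objective learns a mixture of two Gaussians from a random start, and larger separated mixtures from a warm start, in a model parameterised by the means.

The closest results on structure invisible to the covariance concern one hidden direction. Bardone et al. (2026) proved weak recovery by a single tied denoising unit with a skip connection, trained on the sphere. They also showed that such a unit can collapse without the constraint. Conde Mendes et al. (2026) analysed a spherically constrained unit for reconstruction, and Wang (2026) gave a two-stage denoising learner. Lee et al. (2026) approached the Bayes risk by layer-wise training when the covariance reveals the signal subspace. These works address high dimension or finite samples, which we do not. To our knowledge, Theorem 1 is the first proof that unmodified gradient flow takes an overcomplete DAE from random weights to a nearly optimal denoiser while separating several sources invisible to the covariance.

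Two proof ideas have clear precedents. Competition between small units appears in tensor decomposition (Ge et al., 2021), and Ren et al. (2025) used gaps between initial overlaps to obtain emergence times in supervised learning. Here the losing units also carry a linear map of order one, whose feedback is as large as the gaps. Theorem 4 combines independence with the optimality conditions for convex neural networks (Bach, 2017). Zeno et al. (2023) obtained alignment results for minimum-norm denoisers of finite data sets.

## 8. Conclusion and Future Work

In two settings with whitened independent sources, we determined what a wide nonlinear DAE learns and when. Noise and weight decay can lead to the same linear map, but only noise carries the network beyond it, assigning one unit to each source of nonzero kurtosis.

Our dynamical results concern the population loss in fixed dimension, and the error terms decay slowly with the width. Finite samples, growing dimension and non-orthogonal mixing remain open. For tanh units and general sources we proved only the first escape. In that case one unit cannot remove the whole residual of its source, and a full solution would have to follow many large units at once.

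## References

Alain, G. and Bengio, Y. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 2014.

Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

Bardone, L., Merger, C. and Goldt, S. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901, 2026.

Conde Mendes, V. et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.

Cui, H. and Zdeborová, L. High-dimensional asymptotics of denoising autoencoders. *NeurIPS*, 2023.

Ge, R., Ren, Y., Wang, X. and Zhou, M. Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*, 2021.

Glorot, X. and Bengio, Y. Understanding the difficulty of training deep feedforward neural networks. *AISTATS*, 2010.

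Hyvärinen, A. Sparse code shrinkage: denoising of nongaussian data by maximum likelihood estimation. *Neural Computation*, 1999.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

Lee, H., Braun, G. and Imaizumi, M. Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds. arXiv:2612.14268, 2026.

Oja, E. The nonlinear PCA learning rule in independent component analysis. *Neurocomputing*, 1997.

Pretorius, A., Kroon, S. and Kamper, H. Learning dynamics of linear denoising autoencoders. *ICML*, 2018.

Refinetti, M. and Goldt, S. The dynamics of representation learning in shallow, non-linear autoencoders. *ICML*, 2022.

Ren, Y., Nichani, E., Wu, D. and Lee, J. D. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv preprint, 2025.

Saxe, A. M., McClelland, J. L. and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

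Shah, K., Chen, S. and Klivans, A. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.

Valpola, H. From neural PCA to deep unsupervised learning. arXiv:1411.7783, 2015.

Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

Vincent, P., Larochelle, H., Bengio, Y. and Manzagol, P.-A. Extracting and composing robust features with denoising autoencoders. *ICML*, 2008.

Vincent, P., Larochelle, H., Lajoie, I., Bengio, Y. and Manzagol, P.-A. Stacked denoising autoencoders. *JMLR*, 2010.

Wang, R. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.

Zeno, C., Ongie, G., Blumenfeld, Y., Weinberger, N. and Soudry, D. How do minimum-norm shallow denoisers look in function space? *NeurIPS*, 2023.

# Supplementary material

Sections A–F prove Theorem 1 and Proposition 2. Sections G and H prove Theorems 3 and 4. Rotating the data and weights preserves the flow and the law of the initialisation, so we take $V=I$.

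## A. Expected loss

In (T), $g=\mathbb E[\mathbf x\mid\mathbf y]$. In (C), $s_k-g_k(y_k)$ is orthogonal to every monomial in $\mathbf y$ of degree at most three. Indeed, the expectation factorises, and its $k$th factor vanishes by symmetry for even powers and by definition for odd powers. In both settings, with $\gamma=0$,

$$\mathcal L=\mathcal L_*+\tfrac12\|g-f\|^2.$$

We have $\mathbb E[s_ky_k]=1$, $\mathbb E[s_ky_k^3]=\kappa_k+3\lambda$ and $\mathbb Ey_k^4=\kappa_k+3\lambda^2$. Hence

$$\langle g_k,y_k\rangle=1,\qquad -\tfrac13\langle g_k-y_k/\lambda,\;y_k^3\rangle=c_k. \tag{9}$$

## B. Convergence of the scalar dynamics

Fix $k\le K$ and drop it from the notation. Let $\ell^0=\ell(0,0,1/\lambda)$ be the loss on the plateau.

**Lemma 1.** *Assume (T) or (C).*

*(i) Every solution of (8) starting in $\{\ell<\ell^0\}$ converges to a zero of $\ell$.*

*(ii) For each compact $\mathcal C\subset\{\ell<\ell^0\}$ there is a constant $C$ with the following property. If a forcing $F$ with $\int|F|\le1/C$ is added to (8), every solution starting in $\mathcal C$ satisfies*

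$$|(a,w,\mu)|\le C,\quad |aw|\ge1/C,\quad \int\sqrt\ell\le C,\quad \sqrt{\ell(t)}\le C\exp(-t/C)+C\int|F|.$$

*Proof.* Since $\ell<\ell^0$ forces $aw\ne0$, we may assume by symmetry that $w>0$. Define

$$q(w)=\frac{\langle y,\phi(wy)\rangle}{\lambda},\quad \psi_w=\phi(wy)-q(w)y,\quad N=\|\psi_w\|,\quad \rho=\frac{\langle g,\psi_w\rangle}{N}.$$

With $B=aN$ and $b=1-\lambda\mu-\lambda aq$, we have $\ell=\ell^0+b^2/(2\lambda)-B\rho+B^2/2$ and

$$\dot a=bq+(\rho-B)N,\qquad \dot w=baq'+(\rho-B)aN'+B\rho'. \tag{10}$$

The dissipation

$$\Delta^2:=-\dot\ell=\dot a^2+\dot w^2+2b^2\sqrt{\alpha^2+\mu^2}$$

is integrable, so the solution exists for all time. As $\ell$ decreases, $b$ is bounded and $|B|$ lies between positive constants. In (C), $\rho$ is constant and $\ell=b^2/(2\lambda)+(\rho-B)^2/2$.

**Critical points with $aw\ne0$ are zeros of $\ell$.** In (C), criticality gives $b=0$ and then $B=\rho$.

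In (T), $\phi''<0$ on $(0,\infty)$. The function

$$\Upsilon(z)=z\phi'''(z)/\phi''(z)=z\coth z-3z\tanh z$$

has negative derivative there, because $(z\coth z)'\le\tanh z$. For $w\ne w^*$, the ratio $\phi''(wy)/\phi''(w^*y)$ therefore has nonvanishing derivative in $y>0$. So does $(y\phi'(wy))''/\phi''(wy)=w(2+\Upsilon(wy))$, for every $w>0$. Apply Rolle's theorem twice, using the zero at the origin. It follows that a nonzero element of either

$$\operatorname{span}\{y,\phi(wy),\phi(w^*y)\}\quad\text{or}\quad\operatorname{span}\{y,\phi(wy),y\phi'(wy)\}$$

has at most two positive zeros, counted with multiplicity.

At a critical point, the residual lies in the first space and is orthogonal to the second. If it is nonzero, it changes sign at $j\le2$ positive points. Some combination of the first $j+1$ generators of the second space changes sign at exactly those points. For $j=1$ this uses the strict monotonicity of $\phi(z)/z$. Its product with the residual has constant sign, contradicting orthogonality.

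**Behaviour near a zero.** On a small ball around a zero, $|\nabla\ell|^2\asymp\ell$. In (T) this holds because $y$, $\phi(wy)$ and $y\phi'(wy)$ are linearly independent. In (C) it holds because the map to $(b,B)$ is a submersion. On this ball a forced solution satisfies

$$\tfrac{d}{dt}\sqrt\ell\le-\sqrt\ell/C+C|F|,$$

and its speed is at most $C\sqrt\ell+|F|$. If it enters a sufficiently small concentric ball and the total forcing is small, it therefore stays in the larger ball and has finite length.

Any finite limit point of the unforced flow is critical. To prove (i), it remains to exclude $w\to0$ and $w\to\infty$.

**Excluding $w\to0$.** In this limit $N\asymp w^3$, $N'\asymp w^2$, $|a|\asymp w^{-3}$ and $|\mu|\asymp w^{-2}$. Hence $|b|\le Cw\Delta$. Eliminating $\rho-B$ from (10) gives

$$\dot a=b\Big(q-\frac{q'N}{N'}\Big)+\frac{N\dot w}{aN'}-\frac{N^2}{N'}\rho'=O(w^2\Delta)-\frac{N^2}{N'}\rho'. \tag{11}$$

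In (C), the second equation of (10) gives $\sqrt\ell\le C\Delta/w$. Thus $|\dot a|\le C\Delta^2/\sqrt\ell=-2C\frac d{dt}\sqrt\ell$. So $a$ is bounded, a contradiction.

In (T), let $\pi_3$ and $\pi_5$ be the monic orthogonal polynomials of $y$ of degrees three and five. The function $\psi_w/N$ extends to a smooth even function of $w$, with

$$\psi_w/N=\big(-\pi_3+\tfrac25w^2\pi_5\big)/\|\pi_3\|+O(w^4).$$

By (9), $\rho(0)=3c_k/\|\pi_3\|>0$. Since $B\rho>0$, we have $a>0$.

Write $\pi_5=y(y^2-z_1^2)(y^2-z_2^2)$ with $0<z_1<z_2$. The expansion $\tanh z/z=\sum_{n\ge0}2/(z^2+\pi^2(n+\frac12)^2)$ shows that $g(y)/y$ is strictly convex in $y^2$. Subtracting from $g$ the odd cubic that agrees with it at $z_1,z_2$ thus leaves a function with the sign of $\pi_5$. Consequently $\langle g,\pi_5\rangle>0$, and $\rho'\ge w/C$ for small $w$. Now (11) gives

$$\dot a\le Cw^2\Delta-w^5/C\le C'\Delta^2/w\le C''\Delta^2a^{1/3}.$$

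Again $a$ is bounded, a contradiction.

**Excluding $w\to\infty$.** In (C), $|q|\le CN$, so the first equation of (10) gives $\sqrt\ell\le C\Delta$. Then $|\dot w|\le C\Delta^2/\sqrt\ell$ is integrable, a contradiction.

In (T), $\mu$ is bounded and $|a|$ lies between positive constants. Let $p$ be the density of $y$. Substituting $z=wy$ in the expectation defining $\dot w$ gives

$$w^2\dot w=-a^2p(0)\int z\phi(z)\phi'(z)\,dz+o(1)<0,$$

again a contradiction. This proves (i).

For (ii), each unforced orbit from $\mathcal C$ has compact closure in $\{aw\ne0\}$ and enters one of the smaller balls above in finite time. By continuous dependence, so do nearby orbits with small total forcing. A finite cover of $\mathcal C$ gives uniform constants. ∎

## C. Small units and the initial weights

Let $U(a,w)=aw^3$, so that (5) reads $\dot\theta=c_k\nabla U(\theta)$. Along this flow,

$$\tfrac d{dt}|\theta|^2=\tfrac83w^2\big(h_k-\sqrt3|c_k|w^2\big)\le C(h_k)_+^2. \tag{12}$$

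A solution therefore exists until time $1/h_k(\theta(0))$ if this is positive, and forever otherwise.

**Lemma 2.** *For each $\varrho_0$ there are $\omega_0,C>0$ with the following property. Suppose $|\dot\theta-c_k\nabla U(\theta)|\le\omega(t)|\theta|$ with $\int\omega\le\omega_0$. Put $h=h_k(\theta)$, and suppose $0<|\theta|^2\le\varrho_0h$ initially. Then $h\asymp|\theta|^2$ and $\dot h=h^2+O(\omega)h$ throughout. For $t'<t$ and $r\in\{3/2,2\}$,*

$$h(t')\le Ch(t),\quad t-t'\le\frac C{h(t')},\quad \int_{t'}^th^r\le Ch(t)^{r-1},\quad \int_{t'}^th\le C+\log\frac{h(t)}{h(t')}.$$

*Proof.* By (6) and (12), the ratio $\varrho=|\theta|^2/h$ satisfies $\dot\varrho\le h(C-\varrho)+C\omega(\varrho+\varrho^2)$. It stays bounded if $\omega_0$ is small. This gives the first two claims. Multiplying $h$ by an integrating factor gives $\tilde h\asymp h$ with $\frac d{dt}\tilde h=h\tilde h$. The rest follows by integration. ∎

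From now on put

$$\delta=1/\log H,\qquad \hat\theta=\sqrt{\delta H}\,\theta,\qquad \hat t=t/(\delta H),\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

This rescaling preserves (5) and sends $T_k$ to $1/\Lambda_k$. Define $\beta_0$ by $\alpha\sinh2\beta_0=1/\lambda$, and let $\xi_{ik}=\exp(\beta_0J)\hat\theta_{ik}(0)$. The *winner* $i_k$ is the unit maximising $h_k(\xi_{ik})$.

If $Q_k$ is the matrix of $h_k$, then $\alpha\exp(2\beta_0J)Q_k$ has trace $p_k$ and determinant $-9\alpha^2c_k^2/4$. Its eigenvalues are $\Lambda_k/2$ and a negative number $-\Lambda_k'/2$. Up to the factor $H/(H+D)$, the variables $h_k(\xi_{ik})/\delta$ are therefore independent copies of $(\Lambda_kZ^2-\Lambda_k'Z'^2)/2$, with $Z,Z'$ independent standard normals.

The upper tail of this law is asymptotic to $Cz^{-1/2}\exp(-z/\Lambda_k)$. The maximum is thus $(\Lambda_k+o(1))\log H$. After centring, the largest values converge to a Poisson process with intensity proportional to $\exp(-z/\Lambda_k)$, so the top gap converges to an exponential variable (Leadbetter et al., 1983).

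Fix $c_*>0$. These facts, the central limit theorem, the law of large numbers and a Gaussian tail bound show that, with probability at least $1-O(c_*)-o(1)$,

$$\Big|\sum_i\theta_i\theta_i^T(0)-\alpha I\Big|\le\delta,\quad \sum_i|\theta_i(0)|^{12}\le\frac{C}{H^5},\quad \max_i|\hat\theta_i(0)|^2\le2\alpha+o(1), \tag{13}$$

$$h_k(\xi_{i_kk})=\Lambda_k+o(1),\qquad h_k(\xi_{i_kk})-h_k(\xi_{ik})\ge c_*\delta\quad(i\ne i_k). \tag{14}$$

Since $c_*$ is arbitrary, it suffices to treat any deterministic sequence of initial weights satisfying (13) and (14).

We have $h_k(\exp(\beta_0J)\theta)\le\Lambda_k|\theta|^2/(2\alpha)$, with equality on a single line. With (13), this gives the following rigidity property.

**(R)** If $\xi_i\to\xi$ along a sequence of units, then $h_k(\xi_k)\le\Lambda_k$. Equality forces $\xi=\pm\xi^{(k)}$, for a fixed vector $\xi^{(k)}$ supported on the $k$th pair of coordinates.

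In particular, the winners are distinct for large $H$.

## D. Decoupling of the sources

### Notation and provisional bounds

Let $\Theta_k=\theta_{i_kk}$, and let $u_k=(a_k^\perp,w_k^\perp)$ be the remaining coordinates of the winner. With $(a,w)=\Theta_k$, put

$$\mu_k=\sum_{i\ne i_k}a_{ik}w_{ik},\qquad r_k=g_k(y_k)-\mu_ky_k-a\phi(wy_k).$$

For $k>K$, set $\Theta_k=0$ and sum over all units. Write $r_k=b_ky_k/\lambda+n_k$ with $n_k\perp y_k$, and let $\tilde c_k=-\frac13\langle n_k,y_k^3\rangle$. By (9), $\tilde c_k=c_k+O(|\Theta_k|^4)$.

Define the coupling error $e$ by $g-f=r-e$. Let $\zeta$ collect all the $u_k$ and all the blocks $\sum_i\theta_{ij}\theta_{il}^T$ with $j\ne l$. Finally, let

$$\nu=\sum_{i\text{ not a winner}}|\theta_i|^4,\qquad \chi=|b|+\sum_{k\le K}\big(|u_k|^2+\|n_k\||\Theta_k|^3\big).$$

We will choose a small $\eta$, then a large $R$, then a large $R'$. Let $t_k$ be the first time that $|\Theta_k|=\eta$. Source $k\le K$ is *dormant* before $t_k$ and *active* from then on. For small $\eta$, $\|n_k\|$ is bounded below during dormancy.

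Put $\bar T=2\max_{k\le K}T_k$. Let $T^*\le\bar T$ be the supremum of the times up to which the following hold:

- **(B1)** $\sum_i|\theta_i|^2\le R$ and $\int_0^t\chi\le R$, and $|aw|\ge1/R$ for $(a,w)=\Theta_k$ whenever $k$ is active.
- **(B2)** $\nu\le R'/H$.
- **(B3)** $|\zeta|+\int_0^t\|e\|\le\sqrt\delta$.

We will improve each bound strictly, which forces $T^*=\bar T$. Until then, all time intervals are cut off at $T^*$. Constants written $C_0$ depend only on the model. Other constants may also depend on $c_*,\eta,R,R'$. Note that $\int\nu=O(\delta)$.

### Expansion of the update

The velocity of a unit is the gradient of $\langle r-e,\,a\phi(w\cdot\mathbf y)\rangle$ in its weights $a,w\in\mathbb R^D$, with $r$ and $e$ held fixed. Symmetry, independence and $n_k\perp y_k$ give

$$\langle r,a\phi(w\cdot\mathbf y)\rangle=\sum_ka_k\big[b_kw_k\Psi_k(w)+w_k^3\Phi_k(w)\big]. \tag{15}$$

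Here $\Psi_k$ and $\Phi_k$ are smooth and even in every coordinate, with $\Psi_k(0)=1$ and $\Phi_k(0)=\tilde c_k$. On bounded sets, $\Phi_k$ and its derivatives are $O(\|n_k\|)$. Therefore

$$
\begin{aligned}
\dot\theta_{ij}={}&b_jJ\theta_{ij}+\tilde c_j\nabla U(\theta_{ij})
+O\Big(|b||\theta_i|^2+\|n_j\||\theta_i|^2|\theta_{ij}|^2+\sum_k\|n_k\||\theta_{ik}|^4\Big)|\theta_{ij}|\\
&+(E\theta_i)_j+O(\|e\||\theta_i|^3).
\end{aligned} \tag{16}
$$

The first line comes from $r$ and the second from $e$. The matrix $E(t)$ is the same for all units, and $|E|\le C\|e\|$. In particular,

$$|\dot\theta_i|\le C\big(|b|+\|e\|+|\theta_i|^2\big)|\theta_i|,\qquad |\dot u_k|\le C\chi|u_k|+C\|e\||\theta_{i_k}|, \tag{17}$$

and $|\dot\Theta_k|\le C(\chi+\|e\|)$. These constants depend only on the model and $R$.

**Lemma 3.** *Let $\mathbf z$ consist of the off-diagonal part $M_{\rm off}$ of $W_2W_1$ and the $u_k$ of the active sources. Then*

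$$\sup_t|\zeta|+\int\big(\|e\|+|\mathbf z|\big)\,dt=O(\delta).$$

*Proof.* The Gram matrix $\Gamma=\sum\theta_i\theta_i^T$ of the non-winners satisfies $\dot\Gamma=A\Gamma+\Gamma A^T+O(\nu)$, with $\int|A|\le C$. Hence $\Gamma\succeq I/C$.

The first line of (16) changes $\zeta$ at rate $O(\chi|\zeta|+\nu)$. Indeed, its linear term contributes $O(|b||\zeta|)$. Its other terms contribute $O(\nu)$ from the non-winners. For winner $k$, they are $O(\chi)$ in the $k$th pair and $O(\chi|u_k|)$ in the other pairs, and every off-diagonal block contains a factor from $u_k$. The second line of (16) changes $\zeta$ at rate $O(\|e\|)$.

Consider an interval on which the active set is fixed. Put $\bar\phi(z)=\phi(z)-z$. With $(a,w)=\Theta_k$ in the $k$th summand,

$$e=M_{\rm off}\mathbf y+\sum_{k\le K}\big[a_{i_k}\bar\phi(w_{i_k}\cdot\mathbf y)-\mathbf v_ka\bar\phi(wy_k)\big]+\sum_{i\text{ not a winner}}a_i\bar\phi(w_i\cdot\mathbf y).$$

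A dormant summand is $O(|\theta_{i_k}|^3|u_k|)=O(\chi|\zeta|)$. Linearising the active summands gives

$$e=\mathcal T\mathbf z+O(|\mathbf z|^2+\chi|\zeta|+\nu), \tag{18}$$

$$\mathcal T\mathbf z=M_{\rm off}\mathbf y+\sum_{k\text{ active}}\big[a_k^\perp\bar\phi(wy_k)+\mathbf v_k\,a\bar\phi'(wy_k)\,(w_k^\perp\cdot\mathbf y)\big].$$

In output $j$, the functions that appear have the forms $y_l$, $\bar\phi(wy_k)$ and $\bar\phi'(wy_j)y_l$, with $k,l\ne j$. They are linearly independent, so (B1) and compactness give $\|\mathcal T\mathbf z\|\asymp|\mathbf z|$. They also have zero conditional mean given $y_j$. Thus $\mathcal T\mathbf z$ is orthogonal to $f-e$ at every value of the weights, since output $j$ of $f-e$ depends only on $y_j$.

The velocity due to $e$ is $-\nabla_\theta\langle e,f\rangle$, with the first argument fixed. The map $\theta\mapsto f$ has bounded derivative, so we may replace that argument by $\mathcal T\mathbf z$ at the cost of the error in (18). By orthogonality, we may then replace the second argument by $e$.

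Let $S$ be the Jacobian of $\theta\mapsto\mathbf z$. Differentiating the formula for $e$ gives the velocity $-S^T\mathcal T^*\mathcal T\mathbf z$ and two further errors. One is $O(|\mathbf z|^2)$. The other is $O(|\mathbf z||\theta_i|^3)$ on each unit that is not an active winner. The block of $S$ for such a unit is $O(|\theta_i|)$, and the sum of $|\theta_i|^4$ over these units is $O(\nu+\chi)$. Altogether,

$$\dot{\mathbf z}=-SS^T\mathcal T^*\mathcal T\mathbf z+O(|\mathbf z|^2+\chi|\zeta|+\nu).$$

The map $S$ has a bounded right inverse. One first changes the active $u_k$ as required. One then adjusts $W_2W_1$ by any matrix $Y$, by adding $Y(\sum w_lw_l^T)^{-1}w_i$ to each non-winner's $a_i$, where the sum is over non-winners. Hence $SS^T\succeq I/C$.

Also $|\dot{\mathcal T}|\le C(\chi+\|e\|)$, and $|\mathbf z|+\|e\|=o(1)$ by (B2), (B3) and (18). It follows that

$$\tfrac d{dt}\|\mathcal T\mathbf z\|\le-\|\mathcal T\mathbf z\|/C+C(\chi|\zeta|+\nu).$$

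Integrate from the start $t'$ of the interval, and use (18) and the bound on $\dot\zeta$:

$$|\zeta(t)|+\int_{t'}^t(\|e\|+|\mathbf z|)\le C|\zeta(t')|+C\int_{t'}^t(\chi|\zeta|+\nu).$$

There are at most $K+1$ intervals, and $\zeta(0)=O(\delta)$. Grönwall's inequality completes the proof. ∎

This improves (B3). Put $F=\|e\|+\nu+\chi(|\zeta|+\delta)$, so that $\int F=O(\delta)$.

### The scalar equations

The block $\Gamma_k=\sum_{i\ne i_k}\theta_{ik}\theta_{ik}^T$ satisfies $\dot\Gamma_k=b_k(J\Gamma_k+\Gamma_kJ)+O(F)$. With $\beta_k=\int_0^tb_k$, this gives

$$\Gamma_k=\alpha\exp(2\beta_kJ)+O(\delta),\qquad \operatorname{tr}\Gamma_k=2\sqrt{\alpha^2+\mu_k^2}+O(\delta). \tag{19}$$

By the evenness in (15), setting $u_k=0$ changes the part of $\dot\Theta_k$ due to $r$ by $O(\chi|u_k|^2)$. Hence

$$\dot\mu_k=2b_k\sqrt{\alpha^2+\mu_k^2}+O(F),\qquad \dot\Theta_k=-\nabla_\Theta\ell_k+O(F|\theta_{i_k}|). \tag{20}$$

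Each source thus obeys (8) with total forcing $O(\delta)$.

During dormancy, $-\nabla_\Theta\ell_k$ differs from $b_k\nabla(aq(w))$ by at most $C_0|\Theta_k|^3$. Differentiating $b_k=1-\lambda\mu_k-\lambda aq(w)$ therefore gives

$$\tfrac d{dt}|b_k|\le-2\alpha|b_k|+C_0|\Theta_k|^4+O(F). \tag{21}$$

This also holds for $k>K$.

## E. Learning dynamics of the winners

**The linear stage.** Let $t_0=\delta^{-2}$. By (17), $|\theta_i(t)|\le C|\theta_i(0)|$ for all units up to $t_0$. By (21), $\int_0^{t_0}|b|\le C_0$ and $b(t_0)=O(\delta)$. Then (19) gives $\beta_k(t_0)=\beta_0+O(\delta)$. Integrating (16),

$$\hat\theta_i(t_0)=(I+E_0)\xi_i+O(H^{-1/2}), \tag{22}$$

where $E_0=O(\delta)$ is the same matrix for all units. By (R), $\hat\theta_{i_k}(t_0)=\pm\xi^{(k)}+o(1)$.

**Growth on the plateau.** Consider $t\in[t_0,t_k]$. Suppose for now that $|u_k|\le|\Theta_k|$. By (20), $\Theta_k$ satisfies the differential inequality of Lemma 2 with

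$$\omega=C_0(|b_k|+|\Theta_k|^4)+O(F),$$

and $\varrho_0$ depends only on the model. As long as $\int_{t_0}^t\omega\le\omega_0$ also holds, Lemma 2, (21) and (17) give

$$
\begin{gathered}
\int_{t_0}^t\omega\le C_0|\Theta_k(t)|^2+O(\delta),\qquad |b_k(t)|\le C_0|\Theta_k(t)|^4+O(\delta),\\
|u_k(t)|\le o\big((\delta H)^{-1/2}\big)+O(\delta)|\Theta_k(t)|=o(|\Theta_k(t)|).
\end{gathered} \tag{23}
$$

For small $\eta$, both suppositions therefore persist up to $t_k$.

Let $\tau_k$ be the first time that $h_k(\hat\Theta_k)=\delta^{-5/4}$. Up to this time $\int\omega=O(\delta)$, so

$$1/h_k(\hat\Theta_k)=1/\Lambda_k-\hat t+o(1). \tag{24}$$

Lemma 2 also gives $\hat t_k-\hat\tau_k=O(\delta^{5/4})$. Unless $T^*$ comes first, both $\tau_k$ and $t_k$ equal $(1+o(1))T_k$.

**Leaving the plateau.** The flow (5) conserves $w^2-3a^2$. By (23), at time $t_k$ the pair $(a,w)=\Theta_k$ therefore satisfies $|w^2-3a^2|\le C_0\eta^4+o(1)$. If $c_kaw$ were not positive, this would give $h_k\le C_0\eta^4+o(1)$. Lemma 2 gives $h_k\ge\eta^2/C_0$, so $c_kaw>0$ for small $\eta$, and hence $c_kaw^3\ge\eta^4/C_0$.

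By (9) and (23), for small $\eta$ and large $H$,

$$\ell_k\le\ell_k^0+\frac{b_k^2}{2\lambda}-c_kaw^3+C_0\eta^6\le\ell_k^0-\eta^4/C_0.$$

Fix such an $\eta$. The state at $t_k$ lies in a compact subset of $\{\ell_k<\ell_k^0\}$ that does not depend on $c_*,R,R'$. Lemma 1(ii) applies from then on.

**Improving (B1).** Lemma 1 bounds the active variables and bounds $|aw|$ below. During dormancy and for $k>K$, (21) bounds $b_k$ and hence $\mu_k$. By (19), these bounds control $\sum_i|\theta_i|^2$.

During dormancy, $\int(|b_k|+|\Theta_k|^3)\le C_0$ by (21) and Lemma 2. By (23) and the logarithmic bound of Lemma 2,

$$\int_0^{t_k}|u_k|^2\le o(1)+O(\delta^2\log H)=o(1).$$

After $t_k$, we have $|b_k|+\|n_k\|\le C_0\sqrt{\ell_k}$, whose integral is bounded by Lemma 1, and $\int|u_k|^2=o(1)$ by Lemma 3. For $k>K$, (21) gives $\int|b_k|\le C_0$.

Up to $o(1)$, all these bounds depend only on the model and $\eta$. A sufficiently large $R$ therefore improves (B1).

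## F. Learning dynamics of the remaining units

**Lemma 4.** *For large $H$, every non-winner satisfies $|\hat\theta_i|^2<\delta^{-9/8}$ up to $T^*$.*

*Proof.* Suppose that, along a subsequence, some non-winner $i$ reaches this bound. Pass to a further subsequence on which $\xi_i\to\xi$, and work between $t_0$ and the first time the bound is reached. By (16),

$$\frac{d\hat\theta_{ij}}{d\hat t}=\tilde c_j\nabla U(\hat\theta_{ij})+\delta H\big(b_jJ\hat\theta_{ij}+(E\hat\theta_i)_j\big)+\text{remainder}. \tag{25}$$

The remainder has total absolute integral $O(H^{-1/2})$. The same holds for winner $k$ up to $\tau_k$. For unit $i$, the term containing $E$ has total absolute integral $O(\delta\cdot\delta^{-9/16})=o(1)$.

Before $\tau_j$, we may replace $\tilde c_j$ by $c_j$ within the same remainder, and $\int_{t_0}^{\tau_j}|b_j|\,dt=O(\delta)$. We claim that $|\hat\theta_{ij}|^2=O(1/\delta)$ up to $\tau_j$, for each $j\le K$.

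*Case 1: $h_j(\xi_j)<\Lambda_j$.* The solution of (5) from $\xi_j$ exists beyond time $1/\Lambda_j$. The total forcing in (25) is $o(1)$, and $\hat\tau_j\le1/\Lambda_j+o(1)$. Continuous dependence gives $\hat\theta_{ij}=O(1)$.

*Case 2: $h_j(\xi_j)=\Lambda_j$.* By (R), $\xi=\pm\xi^{(j)}$. The other pairs of $\hat\theta_i$ start at $o(1)$. They remain $o(1)$ by (25), since $\hat t$ and $\int|b|$ are bounded. Lemma 2 thus applies to $\hat\theta_{ij}$ with $\int\omega=O(\delta)$.

Put $\varsigma=1/h_j(\hat\Theta_j)$ and $\varsigma'=1/h_j(\hat\theta_{ij})$. Up to remainders of total size $O(H^{-1/2})$,

$$\frac{d\varsigma}{d\hat t}=-1-P\varsigma,\qquad \frac{d\varsigma'}{d\hat t}=-1-P'\varsigma'.$$

Here $P$ and $P'$ are the values, at the two units, of the same function

$$\theta\mapsto\delta H\;\nabla h_j(\theta_j)\cdot\big(b_jJ\theta_j+(E\theta)_j\big)\big/h_j(\theta_j).$$

This function depends only on the line through $\theta$. On the cone $|\theta|^2\le Ch_j(\theta_j)$, its size and its Lipschitz constant in that line are $O(\delta H(|b_j|+\|e\|))$. The integral of this bound in $\hat t$ is $O(\delta)$.

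Fix $\varepsilon'>0$. For $\hat t\le1/\Lambda_j-\varepsilon'$, both units converge uniformly, up to sign, to the same solution of (5). At later times $\varsigma\le\varepsilon'+o(1)$ by (24). As $\varepsilon'$ is arbitrary,

$$\int\varsigma\,|P-P'|\,d\hat t=o(\delta).$$

Likewise, the common matrix $E_0$ in (22) changes the two values of $h_j$ by amounts that differ by $o(\delta)$. Hence (14) gives $\varsigma'-\varsigma\ge\delta/C$ at $t_0$. Up to the remainders,

$$\tfrac d{d\hat t}(\varsigma'-\varsigma)=-P'(\varsigma'-\varsigma)-\varsigma(P'-P).$$

So $\varsigma'-\varsigma\ge\delta/C'$ up to $\tau_j$. Thus $|\hat\theta_{ij}|^2\le C/\varsigma'=O(1/\delta)$, which proves the claim.

After $\tau_j$, the bound on $\hat t_j-\hat\tau_j$ and Lemma 1 give $\int|\tilde c_j|\,d\hat t=O(\delta^{5/4})$. By (25), apart from an additive $o(1)$, the norm $|\hat\theta_{ij}|$ can then grow by at most the factor

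$$\exp\big(R+C\delta^{5/4}\delta^{-9/8}\big)=O(1).$$

For $j>K$ the same holds from $t_0$, since $\tilde c_j=0$. Therefore $|\hat\theta_i|^2=O(1/\delta)$, and the bound $\delta^{-9/8}$ is not reached. This is a contradiction. ∎

**Improving (B2).** By (17), there is a constant $C_R$, depending only on the model and $R$, such that $|\hat\theta_i(0)|^2\le1/C_R$ implies $|\theta_i(t)|\le C_R|\theta_i(0)|$ up to $T^*$. By (13) and Hölder's inequality, these units contribute at most $C_R'/H$ to $\nu$.

By (13), there are $O(H\delta^6)$ other non-winners. Each contributes at most $\delta^{-17/4}H^{-2}$ by Lemma 4, for a total of $o(1/H)$. Taking $R'=2C_R'$ improves (B2). Hence $T^*=\bar T$.

**Proof of Theorem 1.** First let $t\le\bar T$, so that $\|e\|=o(1)$ uniformly.

For $t\le(1-\varepsilon)T_k$, the winner is $o(1)$ by (23) and (24). By (20), $\mu_k$ converges to $m$ on bounded time intervals. By (21), $|b_k(t)|\le\exp(-2\alpha t)+o(1)$, which makes this convergence uniform. This gives (a).

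For $t\ge(1+\varepsilon)T_k$, we have $t-t_k\to\infty$, so Lemma 1 gives $\ell_k=o(1)$. Lemmas 1, 3 and 4 then give (c) and the first part of (b). In (T), linear independence shows that the only zeros of $\ell_k$ have $(a,w)=\pm(a_k^*,w_k^*)$.

On $[\frac34\bar T,\bar T]$, all sources $k\le K$ are active, and $r_k=b_ky_k/\lambda$ for $k>K$. Hence $\int\|g-f\|\le C$ on this interval. The loss is decreasing, so $\|g-f\|=O(\log H/H)$ for all $t\ge\bar T$. This completes (b), and also (a) for $k>K$.

Finally, the energy identity and the Cauchy–Schwarz inequality give

$$\sum_i|\theta_i(t)-\theta_i(\bar T)|^2\le(t-\bar T)\big(\mathcal L(\bar T)-\mathcal L_*\big)=o(1)$$

for $\bar T\le t\le H^2/\log^3H$. This completes (c). ∎

**Proof of Proposition 2.** Take $g_k=\mathbb E[s_k\mid y_k]$, which is odd and satisfies the identities of Section A. Run Sections C–F with $T^*$ also cut off at $\min_kt_k$. No source is active before this time, so Lemma 1 is not needed, and the other estimates do not use (T). The provisional bounds therefore hold up to $\min_kt_k$.

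By Lemma 4, the first unit to reach norm $\eta$ is a winner $i_k$. It does so between $\tau_k$ and $\min_jt_j$. The claims follow from (23) and (24). ∎

## G. Learning dynamics without noise

We prove Theorem 3. Put $m_*=(1-\gamma)_+$ and $\gamma'=1-m_*\le\gamma$.

On a bounded time interval, the energy identity bounds $\sum_i|\theta_i|^2$ and the residual. Grönwall's inequality then gives $\max_i|\theta_i|=o(1)$. Consequently $\sum_i\theta_i\theta_i^T$ converges to its value for a linear network. This consists of $D$ equal blocks $qI+\mu J$, where

$$\dot\mu=2(1-\mu)q-2\gamma\mu,\qquad q=\sqrt{\mu^2+\alpha^2\exp(-4\gamma t)},\qquad \mu(0)=0.$$

For $t>0$ we have $0<\mu<1$ and

$$0\le\dot\mu-2\mu(1-\gamma-\mu)\le2\alpha\exp(-2\gamma t).$$

Hence $\mu\to m_*$, and the limiting loss tends to $\mathcal L_0=D(\gamma'^2/2+\gamma m_*)$. We may replace $t_H$ by a more slowly diverging sequence. Then all units are $o(1)$ up to $t_H$, and $\mathcal L\le\mathcal L_0+o(1)$ from $t_H$ onwards.

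Let $G(w)=\mathbb E[\mathbf x\,\phi(w\cdot\mathbf x)]$. Expanding $\mathbf x-f=\gamma'\mathbf x+(m_*\mathbf x-f)$ gives

$$\mathcal L-\mathcal L_0\ge\tfrac12\|f-m_*\mathbf x\|^2+\frac{\gamma'}2\sum_i\Big(|a_i-G(w_i)|^2+|w_i|^2-|G(w_i)|^2\Big). \tag{26}$$

For $\gamma=0$ this is the claim. For $\gamma>0$, use that on a fixed small ball

$$|w|^2-|G(w)|^2=\tfrac23\mathbb E(w\cdot\mathbf x)^4+O(|w|^6)\ge\tfrac12|w|^4.$$

As long as every $w_i$ lies in this ball, (26) forces $\max_i|\theta_i|=o(1)$ and $\|f-m_*\mathbf x\|=o(1)$. By continuity, no $w_i$ ever reaches its boundary. ∎

## H. Near-minimisers for ReLU networks

We prove Theorem 4. By homogeneity, the infimum of the penalty over all representations of $f$ is $\gamma\Omega(f)$, where $\Omega(f)=\inf\sum_i|a_i||w_i|$ is a seminorm. The loss is thus strongly convex in $f$, so all minimising sequences converge in $L^2$ to one limit.

For the one-dimensional source $s_k$, call this limit $f_k^*$, call the infimum $\mathcal L_k$, and put $r_k=s_k-f_k^*(y_k)$. Perturb a minimising sequence by adding a constant, by adding one unit, and by rescaling its output. These three perturbations give

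$$\mathbb Er_k=0,\qquad \big|\mathbb E[r_k(wy_k+o)_+]\big|\le\gamma|w|\ \ (w,o\in\mathbb R),\qquad \mathcal L_k=\tfrac12\|r_k\|^2+\langle r_k,f_k^*\rangle. \tag{27}$$

Return to $D$ dimensions, and let $G(w,o)=\mathbb E[r\,(w\cdot\mathbf y+o)_+]$. Conditionally on the coordinates other than $k$, a unit is a one-dimensional unit with bias $o+\sum_{j\ne k}w_jy_j$. By independence and (27), $|G_k|\le\gamma|w_k|$, and so $|G|\le\gamma|w|$.

Write $f^*=(f_k^*(y_k))_k$ and $G^i=G(w_i,o_i)$. Expanding the square gives

$$\mathcal L-\sum_k\mathcal L_k=\tfrac12\|f-f^*\|^2+\frac1{2\gamma}\sum_i\Big(|\gamma a_i-G^i|^2+\big(\gamma^2|w_i|^2-|G^i|^2\big)\Big). \tag{28}$$

Every term on the right is nonnegative. Placing one-dimensional networks side by side shows that $\inf\mathcal L=\sum_k\mathcal L_k$. The right side therefore tends to zero along every minimising sequence, and in particular $f\to f^*$.

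(a) Suppose that $w_k$ and another coordinate of $w$ are nonzero. Since $\sigma>0$, the conditional bias has a positive density on $\mathbb R$. The middle expectation in (27) tends to zero as $o\to-\infty$, so $|G_k|<\gamma|w_k|$. By continuity, homogeneity and compactness, $\gamma^2|w|^2-|G|^2\ge|w|^2/C$ for the units in (a). Also $|a_i|\le|a_i-G^i/\gamma|+|w_i|$. Thus (28) forces their weight to zero.

(b) ReLU networks are dense in $L^2$, so $\mathcal L_k$ tends to the Bayes risk as $\gamma\to0$. If $p$ is the density of $y_k$, the posterior mean is $y+\sigma^2p'(y)/p(y)$. This is affine only when $y_k$, and hence $s_k$, is Gaussian. For small $\gamma$, $\mathcal L_k$ is therefore below the risk of every affine function, and $f_k^*$ is not affine.

Let $\psi\ne0$ be the part of $f_k^*(y_k)$ orthogonal to $1$ and $y_k$. Put $P(w,o)=\mathbb E[\psi\,(w\cdot\mathbf y+o)_+]$. Then

$$\sum_ia_{ik}P(w_i,o_i)\to\|\psi\|^2.$$

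The function $P$ is continuous and positively homogeneous, and it vanishes when $w_k=0$. On $|w|=1$ it tends uniformly to zero as $|o|\to\infty$, because $\psi$ is orthogonal to affine functions of $\mathbf y$. In particular, $|P|\le C|w|$.

The total weight is bounded. We can therefore choose $R$ so that the units which are not $R$-central contribute at most $\|\psi\|^2/3$ to the sum. For all small $\varepsilon$, the central units within angle $\varepsilon$ of another axis contribute at most another third. By (a), the rest comes asymptotically from central units within angle $\varepsilon$ of $\pm\mathbf v_k$. Their weight is thus bounded below.

(c) For $\sigma=0$, Bessel's inequality gives

$$\big|\mathbb E[\mathbf x(w\cdot\mathbf x+o)_+]\big|^2\le\operatorname{Var}\big((w\cdot\mathbf x+o)_+\big)\le|w|^2.$$

The computation in (26) then yields $\mathcal L\ge\mathcal L_0+\frac12\|f-m_*\mathbf x\|^2$. For any orthonormal basis $\mathbf u_1,\dots,\mathbf u_D$, take $a_i=w_i=\sqrt{m_*}\,\mathbf u_i$ and $o_0=-\sum_ia_io_i$. As all $o_i\to\infty$, the loss tends to $\mathcal L_0$. ∎
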